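\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{usl}{Condition}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\KK}{\mathbb K}
\newcommand{\NN}{\mathcal N}
\newcommand{\ii}{\mathrm i}
\newcommand{\I}{\mathrm I}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\hl}{\widehat\lambda_n}
\newcommand{\bi}{\mathbf i}
\newcommand{\bj}{\mathbf j}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Sharp rates of convergence for degenerate V- and U-statistics with estimated parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Berry--Esseen bound of order $n^{-1/2}$ is proved for $L^2$-type degenerate V- and U-statistics of arbitrary order with estimated parameters. Both the kernel and the estimating equation may be discontinuous in the parameter. For V-statistics with moment estimators the bound improves to $O(n^{-\beta/2}+n^{-1+\varepsilon})$, where $\beta\in[1,2]$ measures the smoothness of the mean and the covariance of the kernel. The exponents $1/2$ and $\beta/2$ are optimal.
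\end{abstract}

{\small\textbf{keywords:} degenerate V-statistics, estimated parameters, Berry--Esseen bound, goodness-of-fit

\textbf{MSC(2020):} 62E20, 60F05, 62G20}

\section{Introduction}

Many tests of composite hypotheses use a degenerate V- or U-statistic in which a nuisance parameter has been replaced by an estimator. When critical values are taken from the limit law, the error in the level is bounded by the Kolmogorov distance to that law.

The effect of estimation on the limit was studied by Randles \cite{Ra} in the non-degenerate case, and by de Wet and Randles \cite{dWR} for integrated squares of sample means. Cupari\'c, Milo\v sevi\'c and Obradovi\'c \cite{CMO} treated integrated squares of V-statistics of any order; for U-statistics see also Arcones \cite{Ar}. The theorems of \cite{dWR,CMO} allow kernels, such as indicators, that are not differentiable in the parameter. Limit laws and bootstrap consistency for other classes of kernels are given in \cite{LN,Key,BRB}. These results are qualitative.

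Rates are well understood when no parameter is estimated. For kernels of order two with sufficiently many non-zero eigenvalues, the work of G\"otze \cite{Go} and Bentkus and G\"otze \cite{BG} leads to $O(n^{-1})$. Liu et al.\ \cite{Liu} recently obtained the optimal rate $n^{-\min(r,3)/6}$ for kernels of any order with three moments and $r$ non-zero eigenvalues. Norms of Hilbert space valued U-statistics are treated in \cite{BPS,CD}. Such bounds apply to the linearized statistic of \cite{dWR,CMO}. For a discontinuous kernel, however, the linearization error can be of exact order $n^{-1/4}$ (see Section \ref{sec:opt}). Portnoy \cite{Po} overcame a similar obstacle for regression quantiles, up to a logarithmic factor. We know of no corresponding result for degenerate statistics with estimated parameters.

Here we strengthen the convergence in distribution of \cite[Theorems 2.1 and 2.2]{CMO} to a Berry--Esseen bound of order $n^{-1/2}$. It holds for roots of general estimating equations, including sample quantiles. For V-statistics with moment estimators we then obtain faster rates, up to $n^{-1+\varepsilon}$, still without any continuity of the kernel. The price, compared with \cite{CMO}, is that we require all moments, a quadratic remainder in the expansion of the mean, and non-degeneracy conditions on the limiting covariances.

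Let $X_1,\dots,X_n$ be i.i.d.\ with law $F$, let $M$ be a finite measure on $\R$, and let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $\HH=L^2(M)$. Let $g(x_1,\dots,x_m,t;\gamma)$, $\gamma\in\R^p$, be symmetric in $x_1,\dots,x_m$. We omit $t$ when $g$ is regarded as an element of $\HH$. With $\bi=(i_1,\dots,i_m)$ ranging over $\{1,\dots,n\}^m$ and $X_\bi=(X_{i_1},\dots,X_{i_m})$, the V-statistic of \cite{CMO} is $V_n(\hl)$, where
\[
V_n(\gamma)=\frac1{n^{2m}}\sum_{\bi,\bj}\int g(X_\bi,t;\gamma)g(X_\bj,t;\gamma)\,dM(t)=\frac1n\|S_n(\gamma)\|^2,\qquad
S_n(\gamma)=\frac{\sqrt n}{n^{m}}\sum_\bi g(X_\bi;\gamma),
\]
and $\hl$ estimates the true value $\lambda$.

\section{Main results}

Let $\Lambda$ be a closed ball centred at $\lambda$, and let $\psi(x;\gamma)\in\R^p$ be an estimating function. Put
\[
\Omega_g(x_1,\dots,x_m,t;\gamma,d)=\sup_{\gamma'\in\Lambda,\ |\gamma'-\gamma|\le d}|g(x_1,\dots,x_m,t;\gamma')-g(x_1,\dots,x_m,t;\gamma)|,
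\]
and define $\Omega_\psi(x;\gamma,d)$ likewise. These four functions are assumed jointly measurable. The following conditions are to hold for all $\gamma\in\Lambda$.

\begin{usl}\label{c1}
The mean $\mu(\gamma)=Eg(X_1,\dots,X_m;\gamma)$ satisfies $\|\mu(\gamma)-\dot\mu(\gamma-\lambda)\|\le C|\gamma-\lambda|^2$ for a linear map $\dot\mu:\R^p\to\HH$.
\end{usl}

\begin{usl}\label{c2}
For an invertible matrix $\Gamma$ we have $|E\psi(X_1;\gamma)+\Gamma(\gamma-\lambda)|\le C|\gamma-\lambda|^2$. The vector $\alpha(X_1)=\Gamma^{-1}\psi(X_1;\lambda)$ has a non-singular covariance matrix.
\end{usl}

\begin{usl}\label{c3}
There is a function $G\ge1$, with all moments of $G(X_1)$ finite, such that $|\psi(x;\gamma)|\le G(x)$ and $|g(x_1,\dots,x_m,t;\gamma)|\le G(x_1)\cdots G(x_m)$. With $G_\bi=\prod_jG(X_{i_j})$, for $\bi=(1,\dots,m)$ and all $k\ge1$, $d>0$,
\begin{equation}\label{osc}
\big\|E[G_\bi^k\,\Omega_g(X_\bi;\gamma,d)]\big\|+E[G(X_1)^k\,\Omega_\psi(X_1;\gamma,d)]\le C_kd.
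\end{equation}
\end{usl}

For constant $G$, the requirement on $\Omega_g$ is the first half of \cite[Condition 3]{CMO}, restricted to distinct indices.

Let $g_k(x_1,\dots,x_k;\gamma)=Eg(x_1,\dots,x_k,X_{k+1},\dots,X_m;\gamma)$, and set
\[
\zeta_\gamma(x)=m\{g_1(x;\gamma)-\mu(\gamma)\},\qquad \xi(x)=\zeta_\lambda(x)+\dot\mu\,\alpha(x).
\]
The linearized statistic of \cite{CMO} is $V_n^*=\|n^{-1}\sum_i\xi(X_i)\|^2$. Let $\sigma_1\ge\sigma_2\ge\dots$ be the eigenvalues of $\Cov\xi(X_1)$; in the notation of \cite{CMO}, $\sigma_k=\binom{2m}2\upsilon_k^*$. With i.i.d.\ standard normal $Z_k$, write
\[
H(x)=P\Big\{\sum_k\sigma_kZ_k^2\le x\Big\},\qquad \Delta_n=\sup_x|P\{nV_n(\hl)\le x\}-H(x)|.
\]
The function $H$ is Lipschitz as soon as $\sigma_2>0$.

\begin{theorem}\label{t1}
Assume Conditions \ref{c1}--\ref{c3} and $\sigma_{15(p+5)}>0$. There are $C,\delta>0$ such that, for all $n$, all $b\ge1$ and every estimator $\hl$,
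\begin{equation}\label{main}
\Delta_n\le\frac{Cb}{\sqrt n}+P\Big\{|\hl-\lambda|>\delta\ \text{ or }\ \Big|\sum_{i=1}^n\psi(X_i;\hl)\Big|>b\Big\}.
\end{equation}
\end{theorem}

Thus $\Delta_n=O(n^{-1/2})$ if, outside an event of probability $O(n^{-1/2})$, the estimator lies near $\lambda$ and solves the estimating equation up to a bounded error. For an estimator given, as in \cite{CMO}, by an expansion $\hl=\lambda+n^{-1}\sum_i\alpha(X_i)+r_n$, the choice $\psi(x;\gamma)=\lambda+\alpha(x)-\gamma$ yields
\[
\Delta_n\le C(\varepsilon+n^{-1/2})+P\{\sqrt n|r_n|>\varepsilon\}\qquad\text{for all }\varepsilon>0.
\]

The proof does not linearize $V_n$ at $\lambda$. It writes $\I\{nV_n(\hl)\le x\}$ approximately as an integral over non-random values of the parameter. This is a signed, smoothed version of the Kac--Rice type density formulae for estimators in \cite{Sk,JW,Po}. We also use G\"otze's symmetrization \cite{Go}, Stone's smoothing by a density with compactly supported Fourier transform \cite{St}, and the device of making each remainder term omit a block of the sample, as in \cite{Liu}.

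We need two lemmas. Write $R=O_L(c_n)$ if $(E\|R\|^q)^{1/q}\le C_qc_n$ for every $q$. For $B\subset\{1,\dots,n\}$ let $\nu_B=n^{-1/2}\sum_{i\in B}(\delta_{X_i}-F)$, and let $\nu=\nu_{\{1,\dots,n\}}$. Then
\begin{equation}\label{vm}
S_n(\gamma)=\sqrt n\,\mu(\gamma)+\frac1{\sqrt n}\sum_i\zeta_\gamma(X_i)+\sum_{k=2}^m\binom mkn^{(1-k)/2}\int g_k(\cdot\,;\gamma)\,d\nu^k.
\end{equation}

\begin{lemma}\label{mom}
Let $h$ take values in a Hilbert space, with $\|h(x_1,\dots,x_k)\|\le C\prod_jG(x_j)^C$. If any two of $B_1,\dots,B_k$ are equal or disjoint, then $\int h\,d\nu_{B_1}\cdots d\nu_{B_k}=O_L\big(\prod_j(|B_j|/n)^{1/2}\big)$.
\end{lemma}

\begin{proof}
The integral is $n^{-k/2}\sum_{i_j\in B_j}\bar h(X_{i_1},\dots,X_{i_k})$, with $\bar h$ centred in each argument. Expand the $2q$-th power of the norm of the sum. A term has mean zero if some index occurs in it only once. At most $C\prod_j|B_j|^q$ terms remain, and their means are bounded.
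\end{proof}

Let $\KK=\R^p\times\HH$, with elements $w=(y,z)$, and let $e_{\tau,u}(w)=\exp(\ii u\cdot y+\ii\tau\|z\|^2)$. A polynomial on $\KK$ is a finite sum $Q(w)=\sum_jQ_j(w,\dots,w)$ of bounded symmetric $j$-linear forms, and $\|Q\|=\sum_j\|Q_j\|$. Call a family of centred random elements $\eta=(\eta^y,\eta^z)$ of $\KK$ \emph{$r$-regular} if each moment of $\|\eta\|$ is bounded over the family, while the smallest eigenvalue of $\Cov\eta^y$ and the $r$-th largest eigenvalue of $\Cov\eta^z$ are bounded away from zero. There is then $c_0\in(0,1]$ such that $|Ee^{\ii v\cdot\eta^y}|\le e^{-c|v|^2}$ for $|v|\le c_0$.

Fix a Schwartz probability density $\kappa$ on $\R$ with $\kappa(0)>0$, whose Fourier transform $\widehat\kappa$ vanishes outside $[-c_0/p,c_0/p]$. Let $\chi$ be its distribution function. Using the symbol $\kappa$ also for the product density on $\R^p$, put
\[
f_{s,x}(y,z)=n^{p/2}\kappa\big(\sqrt n(s-y)\big)\,\chi\big(\sqrt n(x-\|z\|^2)\big).
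\]

\begin{lemma}\label{fou}
Let $\eta_i=\eta(X_i)$, $i\le N$, be i.i.d.\ copies of a member of an $r$-regular family.

{\rm(a)} If $|h_i|\le1$ and $|\tau|\le\sqrt N$, then
\[
\Big|E\exp\Big(\frac{\ii\tau}N\Big\|\sum_i\eta_i^z\Big\|^2\Big)\prod_ih_i(X_i)\Big|\le C(1+|\tau|)^{-r/5}.
\]

Now let $c_1n\le N\le n$ for a fixed $c_1>0$, let $W=n^{-1/2}\sum_i\eta_i$ and $w\in\KK$, and let $Q$ be a polynomial of degree $d$. The constants may depend on $d$.

{\rm(b)} If $r\ge15k$ and $|\tau|,|u|\le c_0\sqrt n$, then
\[
|E\,Q(W)e_{\tau,u}(W+w)|\le C\|Q\|(1+\|w\|)^{6k}(1+|\tau|+|u|)^{-k}.
\]

{\rm(c)} If $r\ge15(p+5)$ and $\partial$ is a partial derivative in $(s,x)$ of order $0,1,2$ or $3$, then
\[
|E(Q\,\partial f_{s,x})(W+w)|\le C\|Q\|(1+\|w\|)^C(1+|s|)^{-p-2}.
\]
Moreover, for $(y,z)=W+w$, the vector $\sqrt n(y,\|z\|^2)$ lies in any given unit cube of $\R^{p+1}$ with probability at most $C(1+\|w\|)^Cn^{-(p+1)/2}$.
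\end{lemma}

\begin{proof}
(a) We may take $|\tau|$ large. Let $l=\lceil N/|\tau|\rceil$, so that $|\tau|\le l\le N/2$, and let $\varphi(v)=Ee^{\ii\langle v,\eta_1^z\rangle}$. Integrate first over $X_1,\dots,X_l$ and apply the Cauchy--Schwarz inequality to the remaining expectation. The square of the left side is then at most
\[
E|\varphi(c_\tau Y)|^{N-l},\qquad Y=l^{-1/2}\sum_{i\le l}(\eta_i^z-\tilde\eta_i^z),\qquad c_\tau=2\tau\sqrt l/N,
\]
where the $\tilde\eta_i$ are independent copies. Note that $4|\tau|/N\le c_\tau^2\le8/|\tau|$. If $\Pi$ projects on the first $r$ eigenvectors of $\Cov\eta_1^z$, then
\begin{equation}\label{cos}
|\varphi(v)|^2=E\cos\langle v,\eta_1^z-\tilde\eta_1^z\rangle\le1-c\|\Pi v\|^2+C\|v\|^4.
\end{equation}
Hence $|\varphi(c_\tau Y)|^{N-l}\le\exp(-c|\tau|^{1/5})$ when $\|Y\|\le|\tau|^{1/25}$ and $\|\Pi Y\|\ge|\tau|^{-2/5}$. By Markov's inequality, the first requirement fails with probability $O(|\tau|^{-r})$. For the second we use Esseen's concentration inequality \cite{Es},
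\[
P\{\|\Pi Y\|\le\epsilon\}\le C\epsilon^r\int_{v\in\Pi\HH,\ \|v\|\le1/\epsilon}|\varphi(v/\sqrt l)|^{2l}\,dv,
\]
with $\epsilon=|\tau|^{-2/5}$. By \eqref{cos} the integrand is at most $e^{-c\|v\|^2}$, so this probability is $O(|\tau|^{-2r/5})$.

(b) Split the summands into $d+1$ groups of nearly equal size and expand $Q(W)$ by multilinearity. Each term is free of some group. Condition on the other groups and apply (a) to that one, absorbing all linear phases in the $h_i$. This gives the bound $C\|Q\|(1+|\tau|)^{-3k}$, which suffices unless $|u|$ is large and $|u|\ge(1+|\tau|)^3$.

In that case let $W'$ be the part of $W$ formed by the first $\lceil n/|u|\rceil\ge|u|$ summands, so that $W'=O_L(|u|^{-1/2})$. Replace the factor $e^{\ii\tau\|z\|^2}$ by its Taylor polynomial of degree $6k-1$ in $W'$. The error in the expectation is at most
\[
C\|Q\|(1+\|w\|)^{6k}(1+|\tau|)^{6k}|u|^{-3k}\le C\|Q\|(1+\|w\|)^{6k}|u|^{-k}.
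\]
Given $W-W'$, what remains is a polynomial in $W'$ times a linear phase. Split the summands of $W'$ into $d+6k$ groups. In each term an omitted group contributes a factor at most $e^{-c|u|}$, which absorbs the powers of $\tau$.

(c) The function $(s,x)\mapsto E(Q\,\partial_xf_{s,x})(W+w)$ has Fourier transform
\[
\widehat\kappa(u/\sqrt n)\,\widehat\kappa(\tau/\sqrt n)\,E(Qe_{\tau,u})(W+w).
\]
Differentiating the expectation in $(u,\tau)$ only changes the polynomial. So, by (b), every derivative of the transform is bounded by $C\|Q\|(1+\|w\|)^C(1+|\tau|+|u|)^{-p-5}$. By inversion and integration by parts, the function and its derivatives up to order three are bounded by $C\|Q\|(1+\|w\|)^C(1+|s|+|x|)^{-p-3}$. Integration in $x$ gives the first claim. The second follows from the case $Q=1$, $\partial=\partial_x$, since $\kappa\ge0$ and $\kappa(0)>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
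We may assume that $\lambda=0$, $\Gamma=\Id$, $n$ is large and $b\le\sqrt n$. For $|\gamma|>\delta$ redefine $g$ and $\psi$ by their values at $\delta\gamma/|\gamma|$. This affects $V_n(\hl)$ only on the event in \eqref{main}, and Conditions \ref{c1} and \ref{c3} now hold on all of $\R^p$, the latter with unchanged constants. Since $M$ is finite, Condition \ref{c3} gives
\begin{equation}\label{omk}
E\|\Omega_g(X_1,\dots,X_m;\gamma,d)\|^k+E\,\Omega_\psi(X_1;\gamma,d)^k\le C_kd,\qquad k\ge2.
\end{equation}

\emph{Step 1: an integral identity.} Let $\rho$ be an even $C^\infty$ density supported in the unit ball of $\R^p$. Throughout, $\gamma=s/\sqrt n$. Define
\[
a(x;\gamma)=\psi(x;\gamma)-E\psi(X_1;\gamma),\qquad a_n(x;\gamma)=\int a(x;\gamma+v/n)\rho(v)\,dv,
\]
\[
\eta_s(x)=\big(a_n(x;\gamma),\ \zeta_\gamma(x)+\dot\mu\,a_n(x;\gamma)\big),\qquad W(s)=(A(s),Z(s))=n^{-1/2}\sum_i\eta_s(X_i).
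\]
Let $\NN$ be centred Gaussian with the covariance of $\eta=(\alpha,\xi)$. By \eqref{omk}, $E\|\eta_s-\eta\|^2\le C\delta$. For small $\delta$, therefore, $\NN$ and all the $\eta_s(X_1)$ form a $15(p+5)$-regular family.

The $\HH$-components of $\eta_s$ and $\eta$ are bounded pointwise by $CG(x)(1+|\dot\mu(t)|)$, and $\|E[G|\eta_s-\eta|]\|\le C(|\gamma|+1/n)$ by \eqref{osc}, the absolute value being pointwise. Subtracting the covariance kernels and using the Cauchy--Schwarz inequality, we find that $\Sigma'=\Cov\eta_s-\Cov\eta$ and its $\HH$-block $\Sigma'_{zz}$ satisfy
\begin{equation}\label{cov}
\|\Sigma'\|_{\rm HS}+|\operatorname{tr}\Sigma'_{zz}|\le C(|\gamma|+1/n),
\end{equation}
where $\|\cdot\|_{\rm HS}$ is the Hilbert--Schmidt norm.

For each sample, $A$ is smooth and bounded, with bounded derivatives. The rows of the cofactor matrix of a gradient are divergence free \cite[Section 8.1.4]{Ev}. Hence, for smooth $\varphi$ and $\vartheta\in[0,1]$,
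\begin{equation}\label{piola}
\partial_\vartheta\big[\varphi(s-\vartheta A)\det(\Id-\vartheta\nabla A)\big]=-\operatorname{div}_s\big[\varphi(s-\vartheta A)\adj(\Id-\vartheta\nabla A)\,A\big].
\end{equation}
Put $\Psi=\sqrt n(s-A(s))$ and $J=\det(\Id-\nabla A(s))$. Integrating \eqref{piola} with $\varphi=n^{p/2}\kappa(\sqrt n\,\cdot)$ gives, for every sample,
\begin{equation}\label{one}
\int n^{p/2}\kappa(\Psi)J\,ds=1.
\end{equation}
We shall compare $\I\{nV_n(\hl)\le x\}$ with
\[
Y=\int J\,f_{s,x}(W(s))\,ds.
\]

\emph{Step 2: oscillation bounds.} Split $\{1,\dots,n\}$ into $L=2m+1$ blocks of nearly equal size. Call a quantity depending on $n$ and $s$ \emph{tame} if its absolute value is at most $\max_{j\le L}T_j$, where $T_j\ge0$ is a measurable function of $s$ and of the observations outside block $j$, and $T_j=O_L(1)$ uniformly in $s$. Sums and products of tame quantities are tame. The letter $T$ denotes tame variables, at least $1$ and not depending on $b$ or $x$, which may change from line to line.

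Write $\nu$ as a sum over the blocks. A product of fewer than $L$ factors omits a block, so Lemma \ref{mom} shows that $\|W(s)\|$ is tame, as is $\sqrt n$ times the norm of the last sum in \eqref{vm}.

Let $\omega_i=\Omega_\psi(X_i;\gamma,1/n)+1/n$. Then $|a_n(X_i;\gamma)-a(X_i;\gamma)|\le C\omega_i$. Since $\int\nabla\rho=0$, the contribution of $X_i$ to $\nabla A(s)$ is also at most $C\omega_i$. Further, $E[G(X_i)^k\omega_i^j]\le C/n$ for $j\ge1$. It follows that $\sum_i\omega_i$ and $J$ are tame. Multiplying out the determinant and grouping terms by the set of indices they involve, we also obtain
\begin{equation}\label{JI}
J=\sum_{|I|\le p}J_I,\qquad\sum_{|I|\le p}E\Big[|J_I|\prod_{i\in I}G(X_i)^k\Big]\le C_k,
\end{equation}
where $I\subset\{1,\dots,n\}$ and $J_I$ depends only on $(X_i)_{i\in I}$. The entries of $\adj(\Id-\vartheta\nabla A)$ have expansions of the same kind.

We claim that, simultaneously for all $\gamma'\in\R^p$,
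\begin{align}
\Big|\sum_i\{a(X_i;\gamma')-a(X_i;\gamma)\}\Big|&\le T+\tfrac14n|\gamma'-\gamma|,\label{o1}\\
\sqrt n\,\|S_n(\gamma')-S_n(\gamma)\|&\le T(1+n|\gamma'-\gamma|).\label{o2}
\end{align}

For \eqref{o1} it suffices to treat the sum over one block, with $1/(4L)$ in place of $1/4$. If $n|\gamma'-\gamma|\le1$, use $C\sum_i\omega_i$. For $k\ge0$, cover the shell $2^k\le n|\gamma'-\gamma|\le2^{k+1}$ by $C(\epsilon)$ balls of radius $\epsilon2^k/n$ with centres $\gamma_l$ in the shell. Put $\Omega_i=\Omega_\psi(X_i;\gamma_l,\epsilon2^k/n)$. On the $l$-th ball the sum is at most $R_{kl}+2nE\Omega_1$, where
\[
R_{kl}=\Big|\sum_i\{a(X_i;\gamma_l)-a(X_i;\gamma)\}\Big|+\Big|\sum_i(\Omega_i-E\Omega_i)\Big|=O_L(2^{k/2})
\]
by \eqref{omk} and Rosenthal's inequality. Choose the constant $\epsilon$ so that $2nE\Omega_1\le2^k/(8L)$. The excess over $n|\gamma'-\gamma|/(4L)$ is then at most
\[
\sum_{k,l}\big(R_{kl}-2^k/(8L)\big)_+\le C\sum_{k,l}4^{-k}R_{kl}^3=O_L(1).
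\]

In \eqref{o2}, the tuples with a repeated index contribute at most $Cn^{1-m}\sum G_\bi$, the sum having $O(n^{m-1})$ terms. This is tame, since every tuple omits a block. Let $U_{jk}$ be the $\HH$-valued U-statistic with kernel $\Omega_g(\cdot\,;\gamma,2^k/n)\ge0$ based on the observations outside block $j$. When $n|\gamma'-\gamma|\le2^k$, the other tuples contribute at most $n\sum_j\|U_{jk}\|$. By \eqref{osc}, $n\|EU_{jk}\|\le C2^k$. Hoeffding's representation of a U-statistic as an average of i.i.d.\ means, Rosenthal's inequality in $\HH$ and \eqref{omk} give $n(U_{jk}-EU_{jk})=O_L(2^{k/2})$. Thus $\sum_j\sum_{k\ge0}2^{-k}n\|U_{jk}-EU_{jk}\|$ is tame, and \eqref{o2} follows.

\emph{Step 3: comparison for a fixed sample.} Let $\mathcal G$ be the complement of the event in \eqref{main}. On $\mathcal G$ put $\gamma^\circ=\hl$. Off $\mathcal G$ put $\gamma^\circ=s^\circ/\sqrt n$, where $s^\circ=A(s^\circ)$ is given by Brouwer's fixed point theorem. Measurability of $\gamma^\circ$ will not be needed.

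Write $D=n|\gamma^\circ-\gamma|$. Averaging \eqref{o1} against $\rho$ gives
\[
\Big|n\gamma-\sum_ia(X_i;\gamma)\Big|\le|\Psi|+T,\qquad\text{and, off }\mathcal G,\qquad\Big|n\gamma^\circ-\sum_ia(X_i;\gamma)\Big|\le T+D/4.
\]
On $\mathcal G$, Condition \ref{c2} and \eqref{o1} bound the latter difference by $b+Cn|\gamma^\circ|^2+T+D/4$, where $C$ is the constant of that condition. Also $n|\gamma^\circ|^2\le2\delta D+|s|^2$ on $\mathcal G$. Take $\delta\le1/(8C)$. Since
\begin{equation}\label{sbd}
1+|s|\le1+|A(s)|+|\Psi|\le T(1+|\Psi|),
\end{equation}
we obtain in both cases
\begin{equation}\label{close}
n|\gamma^\circ-\gamma|\le bT(1+|\Psi|)^2.
\end{equation}
By \eqref{vm}, $\sqrt n(S_n(\gamma)-Z(s))$ differs from $n(\mu(\gamma)-\dot\mu\gamma)+\dot\mu\Psi$ by a term with tame norm. Condition \ref{c1} and \eqref{o2}--\eqref{close} therefore give $\sqrt n\|S_n(\gamma^\circ)-Z(s)\|\le bT(1+|\Psi|)^2$. As $b\le\sqrt n$,
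\begin{equation}\label{key}
\sqrt n\,\big|nV_n(\gamma^\circ)-\|Z(s)\|^2\big|\le bT(1+|\Psi|)^4\qquad\text{for all }s.
\end{equation}

\emph{Step 4: the error of the comparison.} Let $\Theta=\sqrt n(x-\|Z(s)\|^2)$. If $|\Theta|$ exceeds the right side of \eqref{key}, then $nV_n(\gamma^\circ)\le x$ exactly when $\Theta>0$. Hence, in all cases,
\[
|\I\{nV_n(\gamma^\circ)\le x\}-\chi(\Theta)|\le T(1+|\Psi|)^8(1+|\Theta|/b)^{-2}.
\]
By \eqref{one}, \eqref{sbd}, the tameness of $J$ and the rapid decay of $\kappa$,
\[
|\I\{nV_n(\gamma^\circ)\le x\}-Y|\le\mathcal E:=\int\frac{n^{p/2}\,T\,ds}{(1+|s|)^{p+1}(1+|\Psi|)^{p+1}(1+|\Theta|/b)^2}.
\]
For fixed $s$, bound $T$ by $\sum_jT_j$, and in the $j$-th term condition on the observations outside block $j$. By Lemma \ref{fou}(c), the conditional probability that $(\Psi,\Theta)$ lies in a given unit cube is at most $C(1+\|w_j\|)^Cn^{-(p+1)/2}$. Here $w_j=O_L(1)$ is the contribution of those observations to $W(s)$. Summing over the cubes and integrating in $s$ gives $E\mathcal E\le Cb/\sqrt n$. Consequently,
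\begin{equation}\label{red}
|P\{nV_n(\hl)\le x\}-EY|\le Cb/\sqrt n+P(\mathcal G^c).
\end{equation}

\emph{Step 5: the mean of $Y$.} Put $q(s)=Ef_{s,x}(\NN)$. By Lemma \ref{fou}(c), $|q|+|\nabla q|\le C(1+|s|)^{-p-2}$. We claim that, for $|I|\le p$,
\begin{equation}\label{lind}
\big|E[f_{s,x}(W(s))\mid X_i,\,i\in I]-q(s)\big|\le\frac{C\prod_{i\in I}G(X_i)^C}{\sqrt n\,(1+|s|)^{p+1}}.
\end{equation}
Following Lindeberg, replace the summands $\eta_s(X_i)$ one at a time by independent copies of $\NN$. At each stage at least $n/3$ of the other summands share a law from the regular family, and Lemma \ref{fou}(c) applies to them after conditioning on the rest. For $j\le3$, the Fr\'echet derivative $D^jf_{s,x}(\cdot)[v,\dots,v]$ is a finite sum of terms $Q\,\partial f_{s,x}$ with $\|Q\|\le C\|v\|^j$.

Apart from a factor $C(1+|s|)^{-p-2}\prod_{i\in I}G(X_i)^C$, the costs are as follows. A replacement with $i\in I$ costs $n^{-1/2}$, using the first derivative. For $i\notin I$, use Taylor's formula with integral remainder of order three. The linear terms vanish and the remainders cost $n^{-3/2}$. The quadratic terms differ by terms $n^{-1}Q\,\partial f_{s,x}$ whose coefficients are multiples of the blocks of $\Sigma'$ and of $\operatorname{tr}\Sigma'_{zz}$. By \eqref{cov} they cost $n^{-3/2}(1+|s|)$. Summing over $i$ proves \eqref{lind}.

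From \eqref{JI} and \eqref{lind}, $EY=\int q\,EJ\,ds+O(n^{-1/2})$. By \eqref{piola} with $\varphi=1$ and integration by parts,
\[
\int q\,(EJ-1)\,ds=\int_0^1\!\!\int\nabla q\cdot E[\adj(\Id-\vartheta\nabla A)\,A]\,ds\,d\vartheta.
\]
Expand the adjugate as in \eqref{JI}. Against the term indexed by $I$, only the summands $n^{-1/2}a_n(X_i;\gamma)$ of $A$ with $i\in I$ contribute, because the others are centred and independent of it. So the expectation is $O(n^{-1/2})$ uniformly in $s$ and $\vartheta$, and the double integral has the same order. Finally,
\[
\int q\,ds=\int H(x-v/\sqrt n)\kappa(v)\,dv=H(x)+O(n^{-1/2}).
\]
All bounds are uniform in $x$, and \eqref{red} completes the proof.
\end{proof}

\subsection{Faster rates}

For moment estimators the term of order $n^{-1/2}$ can cancel. For smooth chi-square type statistics this parity effect is classical \cite{CG}. The next theorem shows that it requires smoothness only of the mean and the covariance. Let $\Sigma_\gamma$ be the covariance operator of $(\alpha(X_1),\zeta_\gamma(X_1))$ in $\KK$.

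\begin{usl}\label{c4}
{\rm(i)} $\hl=\lambda+n^{-1}\sum_i\alpha(X_i)$, $\psi(x;\gamma)=\lambda+\alpha(x)-\gamma$, and $\limsup_{|u|\to\infty}|Ee^{\ii u\cdot\alpha(X_1)}|<1$.

{\rm(ii)} Inequality \eqref{osc} also holds for tuples $\bi$ with repeated indices.

{\rm(iii)} For some $\beta\in[1,2]$, as $h\to0$, $\|\mu(\lambda+h)-\mu(\lambda-h)-2\dot\mu h\|=O(|h|^{1+\beta})$, and the operator norm and the trace of $\Sigma_{\lambda+h}+\Sigma_{\lambda-h}-2\Sigma_\lambda$ are $O(|h|^\beta)$.
\end{usl}

An estimator that is a function of sample means is handled by taking those means as the parameter.

\begin{theorem}\label{t2}
Assume Conditions \ref{c1}--\ref{c4} and $\sigma_k>0$ for all $k$. Then $\Delta_n=O(n^{-\beta/2}+n^{-1+\varepsilon})$ for every $\varepsilon>0$.
\end{theorem}

\begin{proof}
Let $\lambda=0$ and fix $\theta\in(0,1/10)$. Call a quantity \emph{negligible} if it is $O(n^{-k})$ for every $k$. Write $O^*(c_n)$ for $O(c_nn^{C\theta})$, with $C$ not depending on $\theta$. Since $P\{|\hl|>\delta\}$ is negligible, we may extend $g$ to $\R^p$ as before.

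In this proof $A=\sqrt n\,\hl$, $\eta_\gamma=(\alpha,\zeta_\gamma)$, and $\NN$ is centred Gaussian with covariance $\Sigma_0$. As $\xi-\zeta_0$ lies in a finite-dimensional space, $\Cov\zeta_0$ has infinite rank. So for each $r$, the elements $\NN$ and $\eta_\gamma(X_1)$ with $|\gamma|$ small enough form an $r$-regular family. As in \eqref{cov},
\begin{equation}\label{cov2}
\|\Sigma_\gamma-\Sigma_0\|_{\rm HS}+|\operatorname{tr}(\Sigma_\gamma-\Sigma_0)|\le C|\gamma|.
\end{equation}

\emph{Step 1: smoothing the estimator.} Let $d=n^{-p-3}$ and $\widetilde\lambda=(A+d\Upsilon)/\sqrt n$, where $\Upsilon$ has density $\rho$ and is independent of the sample. By Conditions \ref{c2} and \ref{c4}(i),
\begin{equation}\label{cramer}
|Ee^{\ii v\cdot\alpha(X_1)}|\le\exp\{-c\min(|v|^2,1)\}.
\end{equation}
Fourier inversion shows that, given any $2m$ observations, $\widetilde\lambda$ has a density bounded by $Cn^{p/2}$. Since
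\[
|V_n(\hl)-V_n(\widetilde\lambda)|\le2n^{-2m}\sum_{\bi,\bj}G_\bj\int\Omega_g(X_\bi,t;\widetilde\lambda,d)\,dM(t),
\]
Condition \ref{c4}(ii) gives $E[n|V_n(\hl)-V_n(\widetilde\lambda)|\,\I\{|\widetilde\lambda|\le1\}]\le Cn^{1+p/2}d\le Cn^{-2}$. By Markov's inequality and the Lipschitz property of $H$, replacing $\hl$ by $\widetilde\lambda$ changes $\Delta_n$ by $O(n^{-1})$.

Put $\phi_n(\tau,u,s)=E\exp(\ii u\cdot A+\ii\tau\|S_n(\gamma)\|^2)$, where $\gamma=s/\sqrt n$. Writing the conditional density of $\sqrt n\,\widetilde\lambda$ given the sample as a Fourier integral, we get a version of Bartlett's formula \cite{Ba}: up to a negligible error,
\begin{equation}\label{bart}
Ee^{\ii\tau nV_n(\widetilde\lambda)}=(2\pi)^{-p}\int_{|s|\le n^\theta}\int e^{-\ii u\cdot s}\,\widehat\rho(d\,u)\,\phi_n(\tau,u,s)\,\mathrm du\,\mathrm ds.
\end{equation}
From now on $|s|\le n^\theta$.

\emph{Step 2: high frequencies.} We show that $\phi_n$ is uniformly negligible in two cases:
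\[
\text{(A)}\quad|\tau|\le n^\theta,\ |u|\ge n^{7\theta};\qquad\qquad\text{(B)}\quad n^\theta\le|\tau|\le n^{1-\theta}.
\]
Let $B=\{1,\dots,l\}$, with $l=\lceil n^{1-6\theta}\rceil$ in case (A) and $l=\lceil n^{1+\theta/2}/|\tau|\rceil$ in case (B). Substitute $\nu=\nu_B+\nu_{B^c}$ in \eqref{vm}, and write $S_n(\gamma)=S^0+S^1+S^2$ according to whether $\nu_B$ occurs zero times, once, or at least twice. With $Z_B=n^{-1/2}\sum_{i\in B}\zeta_\gamma(X_i)$, Lemma \ref{mom} gives
\[
S^0=O_L(n^\theta),\quad Z_B=O_L(\sqrt{l/n}),\quad S^1-Z_B=O_L(\sqrt l/n),\quad S^2=O_L(l/n^{3/2}).
\]
Write $\|S_n(\gamma)\|^2=R_0+R$, where $R_0=\|S^0\|^2$ in case (A), and $R_0=\|S^0\|^2+2\langle S^0,S^1\rangle+\|Z_B\|^2$ in case (B). In both cases $\tau R=O_L(n^{-\theta})$.

Replace $e^{\ii\tau R}$ by its Taylor polynomial of degree $k-1$, at a cost $O(n^{-k\theta})$. This polynomial is a sum of terms, each involving at most $2mk$ observations from $B$, whose $L^1$ norms add up to $O(n^{C_k})$. In each term, condition on these observations and on those outside $B$, and integrate $e^{\ii u\cdot A+\ii\tau R_0}$ over the remaining $N\ge l-2mk$ observations.

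In case (A) the result is at most $\exp(-cn^{\theta})$ in modulus, by \eqref{cramer}. In case (B), $\langle S^0,S^1\rangle$ is a sum of functions of single observations from $B$. So Lemma \ref{fou}(a) applies, with frequency $\tau N/n$. Its modulus is of order $n^{\theta/2}$, which is less than $\sqrt N$ for large $n$ since $l\ge n^{3\theta/2}$. The bound is $C_rn^{-r\theta/10}$. Choosing first $k$ and then $r$ large proves the claim.

Hence \eqref{bart} is negligible in case (B). For $|\tau|\le n^\theta$ we may replace $\widehat\rho(d\,u)$ in \eqref{bart} by $c_n(u)=\widehat\rho(d\,u)c(u/n^{7\theta})$, where $c$ is smooth, even, compactly supported and equal to $1$ on the unit ball.

\emph{Step 3: low frequencies.} Let $|\tau|\le n^\theta$ and $|u|\le Cn^{7\theta}$. Put
\[
f(y,z)=e_{\tau,u}(y,z+\dot\mu s),\qquad\bar f_j=ED^jf(\NN),\qquad W=n^{-1/2}\sum_i\eta_\gamma(X_i).
\]
We identify $z\in\HH$ with $(0,z)$. For a covariance operator $\Sigma$, the symbol $\bar f_2[\Sigma]$ means $E\bar f_2[\eta,\eta]$ with $\eta$ centred and $\Cov\eta=\Sigma$; it is extended by linearity.

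Let $W'$ be $n^{-1/2}$ times a sum of between $n-2$ and $n$ independent terms, each distributed as $\eta_\gamma(X_1)$ or as $\NN$. Let $Q$ be a polynomial of degree at most three whose forms have Hilbert--Schmidt norm at most $1$. Then
\begin{equation}\label{first}
E(Qf)(W')=E(Qf)(\NN)+O^*(n^{-1/2}).
\end{equation}
This follows by Lindeberg's replacement with a remainder of order three. Indeed, $D^2(Qf)(w)$ is a Hilbert--Schmidt form plus a multiple of the inner product of $\HH$, so \eqref{cov2} controls the quadratic terms.

Now perform the replacement for $Ef(W)$ with a remainder of order four. The quadratic and cubic terms of each step have the form $E(Qf)(W')$, with Hilbert--Schmidt norms $O^*(n^{-3/2})$. Applying \eqref{first} to them gives
\begin{equation}\label{second}
Ef(W)=\bar f_0+\tfrac12\bar f_2[\Sigma_\gamma-\Sigma_0]+\tfrac1{6\sqrt n}E\bar f_3[\eta_\gamma,\eta_\gamma,\eta_\gamma]+O^*(n^{-1}).
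\end{equation}

Let $\mu_2(\gamma)=\mu(\gamma)-\dot\mu\gamma$. Let $h_\gamma$ be the kernel $\binom m2g_2$ centred in each argument, with $h_\gamma=0$ if $m=1$. By \eqref{vm} and Lemma \ref{mom}, $\phi_n=Ef(W+R')$, where
\[
R'=\sqrt n\,\mu_2(\gamma)+n^{-1/2}Eh_\gamma(X_1,X_1)+n^{-3/2}\sum_{i\ne j}h_\gamma(X_i,X_j)+O_L(n^{-1})=O_L(n^{2\theta-1/2}).
\]
Thus $\phi_n=Ef(W)+EDf(W)[R']+O^*(n^{-1})$. In $EDf(W)[h_\gamma(X_1,X_2)]$, expand $Df$ to second order in the first two summands of $W$. Only the term containing both survives, and the remainder is $O^*(n^{-3/2})$. With \eqref{first} and \eqref{second} we obtain
\begin{equation}\label{exp}
\phi_n=\bar f_0+\tfrac12\bar f_2[\Sigma_\gamma-\Sigma_0]+\sqrt n\,\bar f_1[\mu_2(\gamma)]+n^{-1/2}\mathcal K_\gamma+O^*(n^{-1}),
\end{equation}
where
\[
\mathcal K_\gamma=E\bar f_1[h_\gamma(X_1,X_1)]+\tfrac16E\bar f_3[\eta_\gamma,\eta_\gamma,\eta_\gamma]+E\bar f_3[h_\gamma(X_1,X_2),\eta_\gamma(X_1),\eta_\gamma(X_2)].
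\]
The forms $\bar f_1$ and $\bar f_3$ are averages of products of linear functionals and inner products of their arguments. These arguments are bounded pointwise by $CG(X_1)^2G(X_2)$. Changing them one at a time from $\gamma$ to $0$, with $f$ fixed, and using \eqref{osc} and Condition \ref{c4}(ii), we get $\mathcal K_\gamma=\mathcal K_0+O^*(n^{-1/2})$.

\emph{Step 4: parity.} The substitution $(u,s)\mapsto(-u,-s)$ preserves $e^{-\ii u\cdot s}c_n(u)$. It turns $f(w)$ into $f(-w)$, and so $\bar f_j$ into $(-1)^j\bar f_j$ and $\mathcal K_0$ into $-\mathcal K_0$. By \eqref{exp}, we may therefore replace $\phi_n$ in \eqref{bart} by $\bar f_0+\mathcal R$, with an error $O^*(n^{-1})$, where
\[
\mathcal R=\tfrac14\bar f_2[\Sigma_\gamma+\Sigma_{-\gamma}-2\Sigma_0]+\tfrac12\sqrt n\,\bar f_1[\mu_2(\gamma)-\mu_2(-\gamma)].
\]

Lemma \ref{fou}(b) holds for $W=\NN$ with all $k$, $\tau$ and $u$, since $\NN$ is distributed as a normalized sum of arbitrarily many copies of itself. In particular, $\bar f_0$ is negligible for $|u|\ge n^{7\theta}$. Undoing the truncations, we see that $\bar f_0$ contributes, up to a negligible error,
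\[
E\exp\big(\ii\tau\|\NN^z+\dot\mu(\NN^y+d\Upsilon)\|^2\big)=\widehat H(\tau)+O(n^{-1}),
\]
where $\widehat H$ is the characteristic function of $H$.

The $\R^p$-block of $\Sigma_\gamma$ is constant. Hence $\mathcal R=\tau E(Qf)(\NN)$ for a quadratic polynomial $Q$ that is affine in $(\tau,u)$. By Condition \ref{c4}(iii), its coefficients have norm at most $Cn^{-\beta/2}(1+|s|)^4$. Lemma \ref{fou}(b) with $k=p+3$ bounds every derivative of $\mathcal R$ in $u$ by a constant times
\[
n^{-\beta/2}|\tau|(1+|s|)^{6p+22}(1+|\tau|+|u|)^{-p-2}.
\]
The derivatives of $c_n$ are bounded uniformly in $n$, so integration by parts in $u$ gains any power of $1+|s|$. Altogether,
\[
|Ee^{\ii\tau nV_n(\widetilde\lambda)}-\widehat H(\tau)|\le Cn^{-\beta/2}|\tau|(1+|\tau|)^{-2}+O^*(n^{-1}),\qquad|\tau|\le n^\theta.
\]
The left side is also at most $Cn|\tau|$, which we use for $|\tau|\le n^{-2}$. It is negligible for $n^\theta\le|\tau|\le n^{1-\theta}$, by Step 2 and because all $\sigma_k$ are positive. Esseen's smoothing inequality now gives
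\[
\Delta_n\le C\int_{|\tau|\le n^{1-\theta}}|Ee^{\ii\tau nV_n(\widetilde\lambda)}-\widehat H(\tau)|\frac{\mathrm d\tau}{|\tau|}+Cn^{\theta-1}\le Cn^{-\beta/2}+O^*(n^{-1}).
\]
It remains to take $\theta$ small.
\end{proof}

\subsection{Optimality}\label{sec:opt}

\begin{theorem}\label{t3}
For each $\beta\in[1,2]$ there is a model satisfying the assumptions of Theorem \ref{t2}, with $m=p=1$, in which $nV_n^*$ has distribution function exactly $H$, while $\liminf_nn^{\beta/2}\Delta_n>0$.
\end{theorem}

\begin{proof}
Let $X=(Y,U,\mathcal W)$ consist of a standard normal variable, a uniform variable on $[0,1]$ and a Brownian motion on $[0,1]$, all independent. Let $M$ be Lebesgue measure on $[0,1]$, $\lambda=0$, $\hl=\bar Y_n$ and
\[
g(X,t;\gamma)=\mathcal W(t)\,\I\{U>|\gamma|^\beta\}.
\]
Here $\mu=0$, and $\Sigma_\gamma$ is block diagonal with blocks $1$ and $(1-|\gamma|^\beta)\Cov\mathcal W$. All conditions hold with $\Lambda=[-1,1]$ and $G=1+|Y|+\sup|\mathcal W|$.

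Let $p_n$ be the proportion of indices with $U_i\le|\bar Y_n|^\beta$. Conditionally on the $Y_i$ and $U_i$,
\begin{equation}\label{ex}
(nV_n(\hl),\,nV_n^*)\overset d=\big((1-p_n)\|\mathcal W\|^2,\ \|\sqrt{1-p_n}\,\mathcal W+\sqrt{p_n}\,\mathcal W'\|^2\big),
\end{equation}
where $\mathcal W'$ is an independent Brownian motion. Choose $x>0$ with $H'(x)>0$. Then $H(x+xv)-H(x)\ge cv$ for $v\in[0,1]$, and so
\[
P\{nV_n(\hl)\le x\}-H(x)\ge EH(x+xp_n)-H(x)\ge cEp_n\sim c\,n^{-\beta/2}E|Y|^\beta.\qedhere
\]
\end{proof}

Thus the order $n^{-1/2}$ in Theorem \ref{t1} is exact, and so is the order in Theorem \ref{t2} for $\beta<2$. For $\beta=2$ we have not determined whether the factor $n^\varepsilon$ can be removed. When $\beta=1$, \eqref{ex} also shows that
\[
n^{1/4}\{nV_n^*-nV_n(\hl)\}\overset D\to2|Y|^{1/2}\langle\mathcal W,\mathcal W'\rangle,
\]
so the linearization error of \cite{CMO} is of larger order than $\Delta_n$.

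The number $15(p+5)$ has not been optimized, but some condition on the rank is necessary. Take $\HH=\R^2$ and $g=(Z_1,Z_2\I\{U\le|\gamma|\})$, with independent standard normal $Z_1,Z_2$ in place of $\mathcal W$. With $p_n$ as for $\beta=1$, we have $nV_n(\hl)\overset d=Z_1^2+p_nZ_2^2$. Hence $\Delta_n\ge P\{Z_1^2\le n^{-1/2}\}P\{p_nZ_2^2>n^{-1/2}\}\ge cn^{-1/4}$.

\subsection{U-statistics}

Let $U_n(\gamma)$ be the average of $\langle g(X_\bi;\gamma),g(X_\bj;\gamma)\rangle$ over the pairs $(\bi,\bj)$ with $2m$ distinct entries, and let $c_U=E\|\zeta_\lambda(X_1)\|^2$.

\begin{theorem}\label{t4}
Under the assumptions of Theorem \ref{t1}, for $n\ge2m$, the bound \eqref{main} also holds for
\[
\sup_x|P\{nU_n(\hl)\le x\}-H(x+c_U)|.
\]
\end{theorem}

\begin{proof}
Steps 4 and 5 of the proof of Theorem \ref{t1} use the statistic only through \eqref{key}. So it suffices to prove \eqref{key} with $nU_n+c_U$ in place of $nV_n$.

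Let $S_n'$ be the part of $S_n$ formed by tuples with distinct entries. As shown in the proof of \eqref{o2}, $\sqrt n\sup_\gamma\|S_n(\gamma)-S_n'(\gamma)\|$ is tame. Hence \eqref{key} holds for $\|S_n'(\gamma^\circ)\|^2$. Moreover,
\begin{equation}\label{UV}
\|S_n'(\gamma)\|^2=\frac{n(n-1)\cdots(n-2m+1)}{n^{2m}}\,nU_n(\gamma)+\Xi_n(\gamma),
\end{equation}
where $\Xi_n$ collects the pairs of overlapping tuples. Up to an error at most $T/n$, uniformly in $\gamma$, $\Xi_n(\gamma)$ equals both the V-statistic and the U-statistic with kernel
\[
m^2\langle g(x_1,x_2,\dots,x_m;\gamma),g(x_1,x_{m+1},\dots,x_{2m-1};\gamma)\rangle.
\]
At $\gamma=0$ this kernel has mean $c_U$. Its order is less than $L$, so $\sqrt n(\Xi_n(0)-c_U)$ is tame by Lemma \ref{mom}.

For $|\gamma'|\le2^k/\sqrt n$, the increment of this U-statistic between $0$ and $\gamma'$ is bounded by the U-statistic with kernel
\[
CG(x_1)G(x_{m+1})\cdots G(x_{2m-1})\int\Omega_g(x_1,\dots,x_m,t;0,2^k/\sqrt n)\,dM(t).
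\]
The latter has mean $O(2^k/\sqrt n)$ and centred part $O_L(n^{-1/2})$. Splitting by the omitted block and summing over $k\ge0$ with weights $2^{-k}$, as for \eqref{o2}, gives
\[
\sqrt n\,|\Xi_n(\gamma')-c_U|\le T(1+\sqrt n|\gamma'|)\qquad\text{for all }\gamma'.
\]
At $\gamma'=\gamma^\circ$ the right side is at most $bT(1+|\Psi|)^2$, by \eqref{sbd} and \eqref{close}. The fraction in \eqref{UV} is $1+O(n^{-1})$, and the required inequality follows.
\end{proof}

\section{Application}

For a goodness-of-fit test with asymptotic critical values, $\Delta_n$ bounds the difference between the actual and the nominal level. The kernels below are discontinuous in the parameter. The statistics are invariant, so we take standard values of the true parameters.

\subsubsection*{Example 1}

The Cram\'er--von Mises statistic for the location-scale family generated by $F_0$ corresponds to $m=1$, $M=F_0$ and
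\[
g(x,t;\gamma)=\I\{x\le\ell_\gamma(t)\}-F_0(t),
\]
where $\ell_\gamma$ is the affine map given by the fitted location and scale. The covariance of $\xi$ is a finite rank perturbation of that of the $F_0$-Brownian bridge, so all $\sigma_k$ are positive.

For the normal family, with distribution function $\Phi$ and density $\varphi$, let $\hl$ consist of the first two sample moments. Then $\lambda=(0,1)$, $\ell_\gamma(t)=\gamma_1+t(\gamma_2-\gamma_1^2)^{1/2}$ and $\alpha(x)=(x,x^2-1)$. The characteristic function of $\alpha(X_1)$ vanishes at infinity. The oscillation $\Omega_g$ is at most the indicator of an interval of length $Cd(1+|t|)$, so Condition \ref{c3} holds with $G(x)=3+2x^2$. The mean and the non-constant entries of $\Sigma_\gamma$ are
\[
\Phi(\ell_\gamma(t))-\Phi(t),\qquad-(1,\ell_\gamma(t))\,\varphi(\ell_\gamma(t)),\qquad\Phi(\ell_\gamma(t\wedge t'))-\Phi(\ell_\gamma(t))\Phi(\ell_\gamma(t')).
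\]
Near $\lambda$, their derivatives in $\gamma$ up to order three are bounded uniformly in $t$ and $t'$. Theorem \ref{t2} with $\beta=2$ gives $\Delta_n=O(n^{-1+\varepsilon})$.

For the Cauchy family, let $\hl$ consist of the three sample quartiles. Then $\lambda=(-1,0,1)$, $\ell_\gamma(t)=\gamma_2+t(\gamma_3-\gamma_1)/2$ and $\psi_j(x;\gamma)=j/4-\I\{x\le\gamma_j\}$. Since $(1+|t|)F_0'(t)$ and $(1+t^2)F_0''(t)$ are bounded, Conditions \ref{c1}--\ref{c3} hold with $G=2$. Almost surely $|\sum_i\psi(X_i;\hl)|\le2$, and $P\{|\hl-\lambda|>\delta\}$ decays exponentially. Theorems \ref{t1} and \ref{t4} give the rate $O(n^{-1/2})$.

\subsubsection*{Example 2}

The exponentiality test of \cite[Example 1]{CMO}, built on the Puri--Rubin characterization, has $m=2$ and $dM(t)=e^{-t}dt$ on $(0,\infty)$. With the mean as the parameter, $\hl=\bar X_n$, $\lambda=1$ and
\[
g(x_1,x_2,t;\gamma)=\I\{|x_1-x_2|<\gamma t\}-\tfrac12\I\{x_1<\gamma t\}-\tfrac12\I\{x_2<\gamma t\}.
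\]
Under the null hypothesis $\mu=0$, and Conditions \ref{c1}, \ref{c2} and \ref{c4}(i) are immediate. Take $\Lambda=[1/2,3/2]$ and $G(x)=2+x$. The densities of $X_1$ and $|X_1-X_2|$ stay bounded after weighting by powers of $G(X_1)G(X_2)$, and the first indicator is constant when $x_1=x_2$. So $E[G_\bi^k\Omega_g]\le C_kdt$ for all tuples, which gives Conditions \ref{c3} and \ref{c4}(ii).

A direct calculation gives $g_1(x,t;\gamma)=k(x,\gamma t)$, where
\[
k(x,v)=\begin{cases}e^{-v}(\frac12-e^{-x}),&x<v,\\[2pt] e^{v-x}-e^{-v-x}-\frac12(1-e^{-v}),&x\ge v.\end{cases}
\]
The function $k(\cdot,v)$ has a single jump, at $v$. These functions are therefore linearly independent, and all $\sigma_k$ are positive.

Each branch of $k$ has bounded derivatives on its domain. Splitting the integrals at $v$ and $v'$ shows that $E[(X_1-1)k(X_1,v)]$ and $E[k(X_1,v)k(X_1,v')]$ have bounded second derivatives on $\{0\le v\le v'\}$. This set is invariant under dilations. Hence the kernel of $\Sigma_{1+h}+\Sigma_{1-h}-2\Sigma_1$ is bounded by $Ch^2(1+t+t')^2$, and Condition \ref{c4}(iii) holds with $\beta=2$. By Theorem \ref{t2}, the limit law found in \cite{CMO} is accurate to $O(n^{-1+\varepsilon})$ for every $\varepsilon>0$.

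\end{document}
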